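# The exact degree of ill-posedness of regression function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Comte and Genon-Catalot proposed to regard the estimation of an unbounded regression function as a partly inverse problem, because least squares estimators can only be used in dimensions that satisfy a stability condition. We show that this limitation applies to every estimator, and we determine its exact size. Let $M_n$ be the largest dimension for which the reproducing kernel of the projection space is bounded by $n$. For the Hermite, Laguerre, trigonometric and polynomial bases, the local minimax rate on approximation classes of order $s$ is $n^{-s/(s+1)}+M_n^{-s}$. The design law is arbitrary, except that $M_n$ must be at least of order $\log n$ for the first two bases. For regular designs, the lower bound holds for the design law itself, even when it is known. One estimator attains all these rates, with no logarithmic loss and no knowledge of the design or of the smoothness. Polynomial tails produce an elbow in the rate, and Gaussian or exponential designs give logarithmic rates.

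**Keywords** Christoffel function · Hermite basis · Inverse problem · Laguerre basis · Minimax rate · Regression function

## 1 Introduction

We observe $n$ pairs $(X_i,Y_i)$ with

$$Y_i=b(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i)=0,\quad \mathrm{Var}(\varepsilon_i)=\sigma^2. \tag{1}$$

The $X_i$ are i.i.d. with an unknown law $P$ on a set $A$. The $\varepsilon_i$ are i.i.d. and independent of the design. We want to estimate $b$, which may be unbounded, in the norm $\|\cdot\|_P$ of $\mathbb L^2(P)$. We are given nested spaces $S_m$ of dimension $m$, spanned for instance by Hermite or Laguerre functions.

Least squares estimation on such spaces was studied by Baraud (2002) for a design density bounded from below. For a general design, Cohen *et al.* (2013) proved that it is stable when $K(m)\lesssim n/\log n$, where

$$K(m)=\sup_{t\in S_m,\ t\ne0}\frac{\|t\|_\infty^2}{\|t\|_P^2} \tag{2}$$

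is the supremum of the inverse Christoffel function. Comte and Genon-Catalot (2020) treated non compact sets $A$ and unbounded functions $b$, through a cutoff on the inverse of the empirical Gram matrix. They interpreted the growth of $\|\Psi_m^{-1}\|_{\rm op}$, where $\Psi_m$ is the Gram matrix in $\mathbb L^2(P)$, as a degree of ill-posedness. They proved that $n^{-s/(s+1)}$ is the optimal rate on approximation classes of order $s$, provided that the dimension $n^{1/(s+1)}$ is stable. When it is not, they obtained a slower rate with no matching lower bound. Dussap (2023) extended the method to several covariates.

This leaves open whether the ill-posedness belongs to the statistical problem or only to least squares. There is a good reason to suspect the method. If $\mathbb E(Y_1^2|X_1)$ is bounded, the estimator of Forster and Warmuth (2002) has an estimation error of order $m/n$ for every design and every basis; see Mourtada *et al.* (2022) and Yang *et al.* (2023). We prove that, without such a bound, the ill-posedness does belong to the problem. Our main results are the following.

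- We construct an adaptive estimator that achieves the bias-variance tradeoff under a stability condition with no logarithmic factor. This holds for any design on any measurable space (Theorem 1).
- For the four classical bases, we show that the critical dimension is the largest $m$ with $K(m)\le n$. This determines the local minimax risk around a general design, up to constants that do not depend on the design (Theorem 2).
- For regular designs, we show that knowing $P$ does not improve the rate (Theorem 3). This gives the minimax rates for polynomial, exponential and Gaussian tails. For polynomial tails, they are faster by a power of $n$ than those of Comte and Genon-Catalot (2020) in the regime that they left open.

Several other works are related. For ellipsoids and a known design, Pathak *et al.* (2024) characterize the minimax risk as a supremum, over prior covariances, of the expected trace of a random inverse matrix. Our characterization is by one deterministic integer, and it is attained adaptively. Krieg (2019) removes the logarithmic factor in noiseless recovery by a multilevel method, in which the measure is known and the sampling distributions can be chosen. Here the design is imposed and unknown. Mourtada and Rosasco (2022) avoid logarithms for ridge regression by an exchangeability argument, which we also use. For smoothness classes that do not depend on the design, the effect of its tails or zeros is studied by Kohler *et al.* (2009) and Antoniadis *et al.* (2014).

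Section 2 defines the estimator and states a matrix inequality. Section 3 gives the risk bound. Section 4 contains the optimality results and the examples. Section 5 gives some concluding remarks, and the proofs are in Section 6.

## 2 The estimator and preliminary results

### 2.1 Notation and assumptions

Let $(\varphi_j)_{j\ge0}$ be orthonormal in $\mathbb L^2(\nu)$, where $\nu$ is a known reference measure on $A$. Put $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$ and $S_0=\{0\}$. We denote by $\|\cdot\|_\infty$ the supremum norm on $A$ and by $\preceq$ the usual order on symmetric matrices.

**(A1)** For some known $c_\varphi,\gamma>0$ and all $m\ge1$, $\ \|\sum_{j<m}\varphi_j^2\|_\infty\le L(m):=c_\varphi m^\gamma$.

**(A2)** The variance $\sigma^2\ge0$ is known, and $\mathbb E(\varepsilon_1^6)\le\kappa\sigma^6$.

Let $\Psi_m=(\int\varphi_j\varphi_k\,dP)_{0\le j,k<m}$ and

$$D(m)=L(m)\|\Psi_m^{-1}\|_{\rm op},$$

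with $D(m)=+\infty$ if $\Psi_m$ is singular. Since $\|\Psi_m^{-1}\|_{\rm op}=\sup_{t\in S_m}\|t\|_\nu^2/\|t\|_P^2$, we have, for $t\in S_m$ and $1\le\ell\le m$,

$$\|t\|_\infty^2\le L(m)\|t\|_\nu^2\le D(m)\|t\|_P^2,\qquad D(\ell)\le(\ell/m)^\gamma D(m). \tag{3}$$

Moreover $m\le K(m)\le D(m)$. Indeed, when $K(m)$ is finite, it is the supremum of the sum of squares of an $\mathbb L^2(P)$-orthonormal basis of $S_m$.

Write $e_\ell(b)=\inf_{t\in S_\ell}\|b-t\|_P$. For $s,R>0$, we consider the class

$$W_P^s(R)=\left\{b\in\mathbb L^2(P):\ e_\ell^2(b)\le R(\ell\vee1)^{-s}\ \text{ for all }\ell\ge0\right\}.$$

This is the class of Comte and Genon-Catalot (2020), with the constraint $\|b\|_P^2\le R$ added. In their bounds, the size of $b$ enters through its fourth moment instead.

### 2.2 Definition of the estimator

A global cutoff discards a model as soon as the sample is too sparse somewhere. We let the dimension depend on the point at which $b$ is estimated.

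Put $d_{-1}=0$, $d_j=2^j$ for $j\ge0$, and $V_j=S_{d_j}$. Given a finite family of points $(x_i)$, define for $t\in V_j$

$$\mathrm{pen}_j(t)=\min\left\{\sum_{l=0}^j2^{-(j-l)^2}\Big[L(2^l)\|t_l\|_\nu^2+\sum_it_l^2(x_i)\Big]:\ t_l\in V_l,\ \sum_{l=0}^jt_l=t\right\}. \tag{4}$$

This is a positive definite quadratic form on $V_j$, and $\mathrm{pen}_{j+1}\le\mathrm{pen}_j$ on $V_j$. We call a vector of weights $w_i\in[0,1]$ *admissible at level $j$* if

$$w_it^2(x_i)\le\sum_{k\ne i}w_kt^2(x_k)+\mathrm{pen}_j(t)\qquad\text{for all }i\text{ and all }t\in V_j. \tag{5}$$

This says that all leverages of the weighted and penalized regression are at most $1/2$. Reweighting to reduce leverages is borrowed from Cohen *et al.* (2015).

**Lemma 1** *There is a coordinatewise largest admissible vector $(w_{j,i})_i$. It is a measurable and permutation equivariant function of the points, and $1=w_{-1,i}\ge w_{0,i}\ge w_{1,i}\ge\cdots$.*

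To see this, let $v_i(w)$ be the supremum over $t\neq0$ of $t^2(x_i)$ divided by the right-hand side of (5), with $v_i=0$ if $j=-1$. The map $\Phi(w)=(1\wedge v_i(w)^{-1})_i$ is continuous and order preserving, and admissibility means $w\le\Phi(w)$. The iterates of $\Phi$ started at $(1,\dots,1)$ therefore decrease to a fixed point that dominates every admissible vector. Finally, a vector admissible at level $j+1$ is admissible at level $j$.

Now let $n\ge3$, and form three disjoint subsamples of size $N=\lfloor n/3\rfloor$. Within each, we number the observations from $1$ to $N$.

*Fits at a given level.* Let $x\in A$ and $a\in\{1,2\}$. Compute the penalty and the weights on $(x_0,\dots,x_N)=(x,X_1,\dots,X_N)$, where the $X_i$ come from subsample $a$. Put $w_j^a(x)=w_{j,0}$, and let $\hat b_j^a(x)$ be the value at $x$ of

$$\arg\min_{t\in V_j}\Big\{\sum_{i=1}^Nw_{j,i}\,[Y_i-t(X_i)]^2+\mathrm{pen}_j(t)\Big\}.$$

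*Selection of a maximal level.* On the third subsample, with the penalty computed on its $N$ points, choose

$$\hat\jmath\in\arg\min_{-1\le j\le\log_2n}\Big\{\min_{t\in V_j}\Big(\sum_{i=1}^N[Y_i-t(X_i)]^2+\mathrm{pen}_j(t)\Big)+11\sigma^2d_j\Big\}. \tag{6}$$

*Local cutoff.* For $u\in(0,1)$, consider the pairs $(a,j)$ with $j\le\hat\jmath$ and $w_j^a(x)\ge u$. Let $(a(x,u),j(x,u))$ be the one with the largest $j$, taking $a=1$ in case of a tie. The estimator is

$$\hat b(x)=\int_0^1\hat b^{\,a(x,u)}_{j(x,u)}(x)\,du. \tag{7}$$

It is a finite convex combination of the fits. It does not depend on $P$, $s$ or $R$.

### 2.3 A matrix inequality

When $n$ is only of order $D(m)$, the empirical Gram matrix may be singular with high probability, as the example of histograms shows. Matrix concentration then gives no lower bound. We use instead the following inequality, in which the dimension does not appear.

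**Proposition 1** *Let $Z_1,\dots,Z_k$ be i.i.d. bounded random vectors, let $\Psi=\mathbb E(Z_1Z_1')$, and let $\Lambda$ be positive definite. Assume that, for finitely many numbers $K_l\ge1$ and $a_l>0$,*

$$Z_1'(\Lambda+\theta\Psi)^{-1}Z_1\le\sum_l\frac{K_l}{\theta+a_l}\ \text{ a.s. for all }\theta\ge0,\qquad\sum_lK_l\log\Big(1+\frac k{a_l}\Big)\le\frac k8. \tag{8}$$

*Let $Q_0$ be a random positive definite matrix, independent of the $Z_i$, with $\mathbb E(Q_0^{-1})\preceq\Lambda^{-1}$. Set*

$$Q_i=Q_{i-1}+\omega_iZ_iZ_i',\qquad\omega_i=(1+Z_i'Q_{i-1}^{-1}Z_i)^{-1}.$$

*Then $\mathbb E(Q_k^{-1})\preceq(\Lambda+k\Psi/4)^{-1}$.*

The proof uses an averaged covariance recursion, of the kind that Sollich (1999) uses to approximate learning curves of Gaussian processes.

## 3 Risk bound for the adaptive estimator

**Theorem 1** *Assume **(A1)** and **(A2)**, and let $P$ be any probability on $A$. Let $m\ge1$ satisfy either $m=1$ or*

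$$L(m)\|\Psi_m^{-1}\|_{\rm op}\le n. \tag{9}$$

*If $e_\ell^2(b)\le R(\ell\vee1)^{-s}$ for $0\le\ell\le m$, then*

$$\mathbb E\|\hat b-b\|_P^2\le C\Big(Rm^{-s}+\sigma^2\frac mn\Big),$$

*where $C$ depends only on $s$, $\gamma$ and $\kappa$.*

The adaptive procedure of Comte and Genon-Catalot (2020), for which $\gamma=1$, works on the dimensions with $m(\|\Psi_m^{-1}\|_{\rm op}^2\vee1)\lesssim n/\log n$. Condition (9) contains neither the square nor the logarithm. We do not need a design density or a fourth moment of $b$, and the noiseless case is included. On the other hand, Theorem 1 is a bound on approximation classes, whereas their result is an oracle inequality.

## 4 Rate and optimality

### 4.1 The four classical bases

From now on, $S_m$ is one of the following spaces. Each has a natural coordinate $y$, which ranges over a set $\mathcal Y$.

| Basis | $S_m$ | Coordinate | $\mathcal Y$ | $\gamma$ |
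|---|---|---|---|---|
| Hermite | $p(x)e^{-x^2/2}$, $\deg p<m$ | $x=y$ | $\mathbb R$ | $1/2$ |
| Laguerre | $p(x)e^{-x}$, $\deg p<m$ | $x=y^2/2$ | $\mathbb R^+$ | $1/2$ |
| Trigonometric | span of the first $m$ of $1,\cos x,\sin x,\dots$ | $x=y$ | $\mathbb R/2\pi\mathbb Z$ | $1$ |
| Polynomial | $p(x)$ on $[-1,1]$, $\deg p<m$ | $x=\cos y$ | $[0,\pi]$ | $1$ |

We call the first two the *non compact cases*. We regard $P$ as a law on $\mathcal Y$, take for $\nu$ the Lebesgue measure on $\mathcal Y$, and orthonormalize the basis accordingly. This does not change the spaces $S_m$. We write $I(z,h)=\{y\in\mathcal Y:|y-z|\le h\}$, with the arc distance on the circle.

There is a numerical constant $c_B\ge1$ such that

$$\|dt/dy\|_\infty\le c_Bm^\gamma\|t\|_\infty,\qquad t\in S_m. \tag{10}$$

This is Bernstein's inequality in the compact cases. For Gaussian weighted polynomials, see Milne (1931) and Freud (1977). It follows that $|t|\ge\|t\|_\infty/2$ on an interval of length $1/(2c_Bm^\gamma)$. Hence **(A1)** holds with $c_\varphi=8c_B$.

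With this reference measure, the quantity in (9) is equivalent to the intrinsic quantity (2).

**Proposition 2** *Let $P$ be any probability. In the non compact cases, assume that $K(m)\le e^{\lambda m}$. Then $K(m)\le D(m)\le CK(4m)$, where $C$ depends only on $\lambda$.*

### 4.2 The local minimax risk for a general design

Define

$$M_n=\max\{m\ge1:\ m=1\text{ or }K(m)\le n\},\qquad m^*=\big\lfloor(nR/\sigma^2)^{1/(s+1)}\big\rfloor,$$

$$\rho_n(P)=R\,(m^*\wedge M_n)^{-s}.$$

We assume $R\ge\sigma^2/n$, and set $m^*=+\infty$ if $\sigma=0$. For fixed $R$ and $\sigma>0$, $\rho_n(P)$ is of order $n^{-s/(s+1)}+M_n^{-s}$.

The minimax risk for a known design law is

$$\mathcal R_n(P)=\inf_{T_n}\ \sup_{b\in W_P^s(R)}\mathbb E\|T_n-b\|_P^2,$$

where the estimator $T_n$ may depend on $P$, $s$, $R$ and $\sigma$. Since $P$ is unknown in practice, we also consider the neighbourhood

$$\mathcal V_n(P)=\big\{(1-1/n)P+Q/n:\ Q\text{ a probability on }\mathcal Y\big\}.$$

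Its elements cannot be consistently distinguished from $P$ with $n$ observations.

**Theorem 2** *Let $n\ge10$ and let $P$ be any probability. In the non compact cases, assume that $\log n\le\lambda M_n$.*

- *Upper bound. Under **(A2)**, for every design law $P'\in\mathcal V_n(P)$ and every $b\in W^s_{P'}(R)$,*
$$\mathbb E\|\hat b-b\|_{P'}^2\le C\rho_n(P).$$
- *Lower bound. If $\varepsilon_1\sim\mathcal N(0,\sigma^2)$, there is $P'\in\mathcal V_n(P)$ such that*
$$\mathcal R_n(P')\ge c\,\rho_n(P).$$

*The constants $C,c>0$ depend only on $s$, $\kappa$ and $\lambda$.*

Thus the problem is direct when $m^*\le M_n$. When $m^*>M_n$, the risk is set by the design alone, and removing the noise does not reduce its order. The condition $\log n\le\lambda M_n$ only excludes designs for which the local minimax risk is already at least of order $R(\log n)^{-s}$; see Section 6.6.

The lower bound comes from the following statement. It uses the classical device of placing random signs on sets that the sample is likely to miss (Györfi *et al.* 2002, Chapter 3). The point is to keep the resulting functions in $W_P^s(R)$ with no regularity of $P$.

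**Proposition 3** *Let $t\in S_m$ with $\|t\|_P>0$. In the non compact cases, assume that $\|t\|_\infty^2\le e^{\lambda m}\|t\|_P^2$. Let $\eta>0$ and $\eta m^{-\gamma}\le h\le1$. Suppose that there are finitely many points $z_i\in\mathcal Y$ such that the sets $I(z_i,2h)$ are disjoint and*

$$\big[1-P(I(z_i,2h))\big]^n\ge\eta\ \text{ for all }i,\qquad\sum_i\int_{I(z_i,h)}t^2\,dP\ge\eta\|t\|_P^2.$$

*Then, for any noise distribution, $\mathcal R_n(P)\ge cRm^{-s}$, where $c>0$ depends only on $s$, $\eta$ and $\lambda$.*

### 4.3 Regular designs and examples

In general one cannot take $P'=P$ in the lower bound. For a point mass, $M_n=1$, while $\mathcal R_n(P)\le\sigma^2/n$. One can do so under either of the following conditions.

**(B1)** *Non compact cases.* The law $P$ has a density $f_*$ in the coordinate $y$. There are positive constants $c_1,c_2,c_3$ and a nonincreasing function $G$ on $[1,+\infty)$, with $G(y)\ge e^{-c_3y^2}$, such that

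$$c_1G(|y|)\le f_*(y)\le c_2G(|y|)\ \text{ for }|y|\ge1,\qquad f_*(y)\ge c_1|y|\ \text{ for }|y|\le1.$$

**(B2)** *Compact cases.* The law $P$ is doubling: $P(I(z,2h))\le c_2P(I(z,h))$ for all $z\in\mathcal Y$ and $h>0$.

**Theorem 3** *Assume **(B1)** or **(B2)**, and let the noise be Gaussian. For $n\ge n_0(P)$,*

$$c\,\rho_n(P)\le\mathcal R_n(P)\le\sup_{b\in W_P^s(R)}\mathbb E\|\hat b-b\|_P^2\le C\rho_n(P),$$

*where $C,c>0$ depend only on $s$ and $P$. Under **(B1)**, $M_n$ has the order of*

$$\mu_n=\max\{m\ge1:\ \sqrt m\le nG(\sqrt m)\}.$$

Let $f$ be the density of $X_1$ in the original coordinate, so that $f_*(y)=yf(y^2/2)$ in the Laguerre case. For fixed $R$ and $\sigma>0$, Theorem 3 gives the following rates. The last line uses $K(m)=m^2$.

| Basis | Order of $f(x)$ | Order of $M_n$ | Minimax rate |
|---|---|---|---|
| Laguerre | $(1+x)^{-k}$, $k>1$ | $n^{1/k}$ | $n^{-s/\max(s+1,\,k)}$ |
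| Hermite | $(1+x^2)^{-k}$, $k>1/2$ | $n^{1/(k+1/2)}$ | $n^{-s/\max(s+1,\,k+1/2)}$ |
| Laguerre | $\exp(-cx^\alpha)$, $0<\alpha\le1$ | $(\log n)^{1/\alpha}$ | $(\log n)^{-s/\alpha}$ |
| Hermite | $\exp(-c\lvert x\rvert^\alpha)$, $0<\alpha\le2$ | $(\log n)^{2/\alpha}$ | $(\log n)^{-2s/\alpha}$ |
| Polynomial | $1$ on $[-1,1]$ | $n^{1/2}$ | $n^{-s/\max(s+1,\,2)}$ |

For the first two lines, Propositions 6 and 9 of Comte and Genon-Catalot (2020) give the upper rate $n^{-s/((s\vee k)+1)}$. That rate is therefore not optimal for any $s<k$. The elbow lies at $s=k-1$ for the Laguerre basis and at $s=k-1/2$ for the Hermite basis. The last line shows that the problem can be ill-posed even for a uniform design on a compact interval.

## 5 Concluding remarks

The description of regression as a partly inverse problem is correct in the minimax sense. For the classical bases, the degree of ill-posedness is the growth of $K(m)$. The stability condition, without its logarithm, marks the limit for all estimators.

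The alternatives in Proposition 3 are smooth and compactly supported in the coordinate $y$, but they need not be bounded uniformly in $n$. This is why our lower bounds are compatible with the results on the Forster–Warmuth estimator. We do not determine the rates under an additional uniform bound on a higher moment of $b$.

Theorem 1 applies to multivariate designs, whereas our lower bounds are univariate. The estimator requires a separate computation at each point, and we have not tried to optimize its constants.

## 6 Proofs

The constants $c,C$ may change from line to line. We identify quadratic forms with their matrices in a fixed basis.

### 6.1 Proof of Proposition 1

Put $v(\theta)=\sum_lK_l/(\theta+a_l)$, $\theta_0=0$ and $\theta_i=\theta_{i-1}+1/(1+2v(\theta_{i-1}))$. We prove by induction that

$$\Sigma_i:=\mathbb E(Q_i^{-1})\preceq(\Lambda+\theta_i\Psi)^{-1}.$$

The Sherman–Morrison formula gives

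$$Q_i^{-1}=Q_{i-1}^{-1}-\frac{Q_{i-1}^{-1}Z_iZ_i'Q_{i-1}^{-1}}{1+2Z_i'Q_{i-1}^{-1}Z_i}.$$

The function $(x,y)\mapsto x^2/y$ is convex for $y>0$, and $Q_{i-1}$ is independent of $Z_i$. Conditionally on $Z_i$, Jensen's inequality yields, for every vector $u$,

$$u'\Sigma_iu\le u'\Sigma_{i-1}u-\mathbb E\,\frac{(u'\Sigma_{i-1}Z_i)^2}{1+2Z_i'\Sigma_{i-1}Z_i}.$$

By the induction hypothesis, $Z_i'\Sigma_{i-1}Z_i\le v(\theta_{i-1})$. With $\delta=\theta_i-\theta_{i-1}$, we get

$$\Sigma_i\preceq\Sigma_{i-1}-\delta\,\Sigma_{i-1}\Psi\Sigma_{i-1}\preceq(\Sigma_{i-1}^{-1}+\delta\Psi)^{-1}\preceq(\Lambda+\theta_i\Psi)^{-1}.$$

The middle step uses $\mathrm{Id}-U\preceq(\mathrm{Id}+U)^{-1}$ for $U\succeq0$.

It remains to bound $\theta_k$ from below. As $K_l\ge1$, we have $\delta\le\theta_{i-1}+a_l$ for every $l$. Hence $v\ge v(\theta_{i-1})/2$ on $[\theta_{i-1},\theta_i]$, and the integral of $1+2v$ over this interval is at least $1/2$. Since $\theta_k\le k$,

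$$\frac k2\le\theta_k+2\sum_lK_l\log(1+k/a_l)\le\theta_k+\frac k4.\qquad\square$$

### 6.2 Two deviation bounds

Let $\Pi_j$ be the $\mathbb L^2(P)$-orthogonal projection on $V_j$, and let $\Delta_l=\Pi_l-\Pi_{l-1}$. For $g\in\mathbb L^2(P)$, put

$$\beta_j(g)=\min_{t_l\in V_l}\Big\{\Big\|g-\sum_{l=0}^jt_l\Big\|_P^2+\sum_{l=0}^j2^{-(j-l)^2}\|t_l\|_P^2\Big\}. \tag{11}$$

Minimizing separately on the range of each $\Delta_l$ gives

$$\beta_j(g)=\|g-\Pi_jg\|_P^2+\sum_{l=0}^j\frac{\|\Delta_lg\|_P^2}{\tau_{j-l}},\qquad\tau_i=1+\sum_{0\le r\le i}2^{r^2}, \tag{12}$$

with $\tau_i=1$ for $i<0$. On the third subsample, define

$$B_j=\min_{t\in V_j}\Big\{\sum_{i=1}^N(b-t)^2(X_i)+\mathrm{pen}_j(t)\Big\}.$$

This is nonincreasing in $j$.

**Lemma 2** *There is a constant $C_0$, depending only on $\gamma$, with the following property. Let $j'\ge0$, $q=\lfloor(N/(C_0D(2^{j'})))^{1/2}\rfloor$ and $p_{j'}=e^{-q/8}$.*

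(i) *For all $x\in A$ and $a\in\{1,2\}$, $\ \mathbb P(w_{j'}^a(x)<1)\le p_{j'}$.*

(ii) *If $-1\le j\le j'$ and $\|b-\Pi_{j'}b\|_P^2\le2^{-11}\beta_j(b)$, then $\ \mathbb P(B_j<2^{-11}N\beta_j(b))\le p_{j'}$.*

**Proof of Lemma 2.** We may assume $q\ge1$, and in (ii) that $\beta_j(b)>0$. Write $D=D(2^{j'})$ and $k=\lfloor N/(2q)\rfloor$. For $C_0\ge4$,

$$k\ge N/(4q)\ge C_0qD/4.$$

In the relevant subsample, form $q$ disjoint blocks, each made of two disjoint sets $\mathcal I,\mathcal I'$ of $k$ indices. We first work in one block.

*Step 1: the penalty.* For $l\le j'$ and $t\in V_l$, let

$$\Gamma_l(t)=q^{-1}L(2^l)\|t\|_\nu^2+\sum_{i\in\mathcal I}t^2(X_i).$$

We apply Proposition 1 with $Q_0=\Lambda=q^{-1}L(2^l)\|\cdot\|_\nu^2$, where $Z_i$ represents evaluation at $X_i$. By (3),

$$\Lambda(t)+\theta\|t\|_P^2\ge(1/q+\theta/D)\|t\|_\infty^2.$$

The first condition in (8) thus holds with the single term $D/(\theta+D/q)$. The second holds for large $C_0$, because $z=k/D\ge C_0q/4$ gives $\log(1+zq)\le\log(1+z^2)\le z/8$. Since $Q_k\preceq\Gamma_l$, we obtain

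$$\mathbb E(\Gamma_l^{-1})\preceq(k\Psi_{2^l}/4)^{-1}. \tag{13}$$

*Step 2: the fit.* For (ii), put $\bar b=\Pi_{j'}b$ and $e^2=\|b-\bar b\|_P^2$. Then $\beta:=\beta_j(\bar b)=\beta_j(b)-e^2>0$. For $\mathbf t=(\alpha,t_0,\dots,t_j)\in\mathbb R\times V_0\times\dots\times V_j$, define $u_{\mathbf t}=\sum_lt_l-\alpha\bar b$ and

$$Q_0(\mathbf t)=\frac{k\beta}{32}\alpha^2+\sum_{l=0}^j2^{-(j-l)^2}\Gamma_l(t_l),\qquad\Lambda(\mathbf t)=\frac{k\beta}{32}\alpha^2+\frac k4\sum_{l=0}^j2^{-(j-l)^2}\|t_l\|_P^2.$$

For (i), use the same definitions with $j=j'$ and without the coordinate $\alpha$.

Both forms are block diagonal, so (13) gives $\mathbb E(Q_0^{-1})\preceq\Lambda^{-1}$. Next, $\beta_j$ is a nonnegative quadratic form, so

$$\beta_j(u_{\mathbf t})\le2\alpha^2\beta+2\sum_l2^{-(j-l)^2}\|t_l\|_P^2\le64\Lambda(\mathbf t)/k.$$

With $a_l=k/(64\tau_{j-l})$, formula (12) then gives

$$\Lambda(\mathbf t)+\theta\|u_{\mathbf t}\|_P^2\ge\sum_{l=0}^{j'}(\theta+a_l)\|\Delta_lu_{\mathbf t}\|_P^2.$$

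By (3) and the Cauchy–Schwarz inequality,

$$\|u_{\mathbf t}\|_\infty^2\le\Big(\sum_{l=0}^{j'}\frac{D(2^l)}{\theta+a_l}\Big)\big(\Lambda(\mathbf t)+\theta\|u_{\mathbf t}\|_P^2\big).$$

Using (3) again, for $C_0$ large enough,

$$\sum_{l=0}^{j'}D(2^l)\log(1+k/a_l)\le D\sum_{i\ge0}2^{-\gamma i}\log(1+64\tau_i)\le k/8.$$

Proposition 1 therefore applies to the linear forms $\mathbf t\mapsto u_{\mathbf t}(X_i)$, $i\in\mathcal I'$, which are independent of $Q_0$. It provides weights $\omega_i\in(0,1]$ such that the form $Q_k(\mathbf t)=Q_0(\mathbf t)+\sum_{i\in\mathcal I'}\omega_iu_{\mathbf t}^2(X_i)$ satisfies, for every deterministic linear form $\zeta$,

$$\mathbb E\sup_{\mathbf t\ne0}\frac{\zeta^2(\mathbf t)}{Q_k(\mathbf t)}\le\sup_{\mathbf t\ne0}\frac{\zeta^2(\mathbf t)}{\Lambda(\mathbf t)+k\|u_{\mathbf t}\|_P^2/4}. \tag{14}$$

*Step 3: proof of* (i). Take $\zeta(\mathbf t)=u_{\mathbf t}(x)$. The right-hand side of (14) is at most $4D/k\le1/2$. Hence, with probability at least $1/2$, we have $u_{\mathbf t}^2(x)\le Q_k(\mathbf t)$ for all $\mathbf t$.

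On this event, give weight $1$ to $x$, weight $\omega_i$ to $X_i$ for $i\in\mathcal I'$, and weight $0$ to the other points. We check that this vector is admissible. For $t\in V_j$, let $\mathbf t$ be its optimal decomposition in (4), so that $u_{\mathbf t}=t$ and $Q_0(\mathbf t)\le\mathrm{pen}_j(t)$. Inequality (5) at $x$ follows. At the $i$-th point of $\mathcal I'$, it follows from $\omega_iu_{\mathbf t}^2(X_i)\le Q_{i-1}(\mathbf t)$, which holds by the definition of $\omega_i$. At the other points it is trivial.

By maximality, $w_{j'}^a(x)=1$ as soon as one block succeeds. The blocks are independent, so $\mathbb P(w_{j'}^a(x)<1)\le2^{-q}\le p_{j'}$.

*Step 4: proof of* (ii). Take $\zeta(\mathbf t)=\alpha$. By (11), the right-hand side of (14) is at most $4/(k\beta)$. By Markov's inequality, each of the events

$$\min_{\mathbf t:\,\alpha=1}Q_k(\mathbf t)\ge k\beta/16,\qquad\sum_{i\in\mathcal I'}(b-\bar b)^2(X_i)\le4ke^2$$

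has probability at least $3/4$. Call the block good if both occur.

In a good block, subtract $k\beta/32$ from the first inequality, and use $\omega_i\le1$ and $(b-t)^2\ge(\bar b-t)^2/2-(b-\bar b)^2$. For all $(t_l)$, this gives

$$\sum_{i\in\mathcal I'}\Big(b-\sum_lt_l\Big)^2(X_i)+\sum_l2^{-(j-l)^2}\Gamma_l(t_l)\ge\frac{k\beta}{64}-4ke^2\ge\frac{k\beta_j(b)}{128}.$$

For the decomposition that attains $B_j$, the sum of the left-hand sides over all blocks is at most $B_j$. By Hoeffding's inequality, at least $q/4$ blocks are good, except with probability at most $e^{-q/8}$. Since $qk\ge N/4$, (ii) follows. □

### 6.3 Proof of Theorem 1

Let $J=\lfloor\log_2m\rfloor$ if (9) holds, and $J=-1$ otherwise. Since $m\le D(m)$, we have $J\le\log_2n$. Write $\beta_j=\beta_j(b)$.

For $0\le l\le J$, we have $\|\Delta_lb\|_P^2\le R2^{-s(l-1)}$. By (12), there is $C_1\ge2^{11}$, depending only on $s$, such that

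$$\beta_j<\delta_j:=C_1R2^{-sj},\qquad-1\le j\le J. \tag{15}$$

By (3), (9) and $N\ge n/5$, we have $p_l\le2\exp(-c2^{\gamma(J-l)/2})$ for $0\le l\le J$. Therefore

$$\sum_{l=0}^J\delta_{l-1}\,p_l\le C\delta_J. \tag{16}$$

Since $\delta_J\le CRm^{-s}$ and $d_J\le m$, the theorem follows from (16) and the next two lemmas.

**Lemma 3** *We have*

$$\mathbb E\big(\|\hat b-b\|_P^2\,\big|\,\hat\jmath\big)\le48\beta_{\hat\jmath\wedge J}+48\sum_{l=0}^J\delta_{l-1}p_l+24\sigma^2\frac{d_{\hat\jmath}}n.$$

**Lemma 4** *We have*

$$\mathbb E\Big(\beta_{\hat\jmath\wedge J}+\sigma^2\frac{d_{\hat\jmath}}n\Big)\le C\Big(\delta_J+\sigma^2\frac{d_J+1}n\Big).$$

**Proof of Lemma 3.** Condition on $\hat\jmath=k$, which is independent of the first two subsamples. In this proof, all weights at level $k+1$ are set to $0$. Let $X_0\sim P$ be independent of the data.

If the pair $(a,j)$ is used in (7) for the value $u$, then $w_{j+1}^a(x)<u\le w_j^a(x)$ and $w_{j+1}^{3-a}(x)<1$. By Jensen's inequality, at every point,

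$$(\hat b-b)^2\le\sum_{a=1}^2\sum_{j=-1}^k(w_j^a-w_{j+1}^a)\,(\hat b_j^a-b)^2\,\mathbf 1_{\{w_{j+1}^{3-a}<1\}}. \tag{17}$$

Fix $a$, and use the penalty and weights of the points $(X_0,X_1,\dots,X_N)$. Define

$$F_j=\min_{t\in V_j}\Big\{\sum_{i=0}^Nw_{j,i}(b-t)^2(X_i)+\mathrm{pen}_j(t)\Big\}.$$

Let $g_j$ be the minimizer, and put $\xi_{j,i}=(b-g_j)(X_i)$. Let $v_{j,i}$ be the quantity $v_i(w)$ of Section 2.2 at level $j$ and $w=(w_{j,i})_i$, so that $w_{j,i}v_{j,i}\le1$. These arrays are exchangeable in $i\in\{0,\dots,N\}$.

Given the design, $\hat b_j^a(X_0)$ is linear in the responses. Its variance is at most $\sigma^2v_{j,0}$, because $w_{j,i}^2\le w_{j,i}$. Its mean is the value at $X_0$ of the noiseless fit in which the data term $i=0$ is left out. By the Sherman–Morrison formula, the bias is $-(1+w_{j,0}v_{j,0})\xi_{j,0}$. Hence

$$\mathbb E\big[(\hat b_j^a-b)^2(X_0)\,\big|\,\text{design}\big]\le4\xi_{j,0}^2+\sigma^2v_{j,0}. \tag{18}$$

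*Variance.* The leverages $w_{j,i}v_{j,i}/(1+w_{j,i}v_{j,i})$ sum to the trace of the hat matrix, which is at most $d_j$. By exchangeability,

$$\sum_{j\le k}\mathbb E(w_{j,0}v_{j,0})\le\sum_{j\le k}\frac{2d_j}{N+1}\le\frac{12d_k}n. \tag{19}$$

*Bias at high levels.* For $j\le J$, evaluate the criterion defining $F_j$ at the minimizer of (11). By (3) and (9),

$$\mathbb E(F_j)\le(N+1+n)\beta_j\le2n\beta_j. \tag{20}$$

Using $g_j$ as a competitor at level $j+1$ gives

$$\sum_{i=0}^N(w_{j,i}-w_{j+1,i})\,\xi_{j,i}^2\le F_j-F_{j+1}.$$

This also holds for $j=k$ if we set $F_{k+1}=0$. The right-hand sides telescope. By exchangeability and (20),

$$\mathbb E\sum_{j=k\wedge J}^k(w_{j,0}-w_{j+1,0})\,\xi_{j,0}^2\le\frac{\mathbb E(F_{k\wedge J})}{N+1}\le6\beta_{k\wedge J}. \tag{21}$$

No stability is required here of the levels above $J$.

*Bias at low levels.* Let $j<k\wedge J$. Given $X_0$, the two subsamples are independent. By Lemma 2 (i), exchangeability and (20),

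$$\mathbb E\big[w_{j,0}\,\xi_{j,0}^2\,\mathbf 1_{\{w_{j+1}^{3-a}(X_0)<1\}}\big]\le p_{j+1}\frac{\mathbb E(F_j)}{N+1}\le6\delta_jp_{j+1}. \tag{22}$$

Inserting (18), (19), (21) and (22) in (17) proves the lemma. □

**Proof of Lemma 4.** Let $\mathbf Y,\mathbf b,\boldsymbol\varepsilon\in\mathbb R^N$ be the vectors of the third subsample, and let $|\cdot|$ be the Euclidean norm. Let $\mathbf H_j$ be the orthogonal projection on $\{(t(X_i))_i:t\in V_j\}$.

The inner minimum in (6) equals $\mathbf Y'\mathbf R_j\mathbf Y$, where $\mathbf R_j$ depends only on the design and $0\preceq\mathrm{Id}-\mathbf R_j\preceq\mathbf H_j$. In particular, $|\mathbf R_j\mathbf b|^2\le\mathbf b'\mathbf R_j\mathbf b=B_j$. With $\mathbf H=\mathbf H_{\hat\jmath\vee J}$, we deduce

$$\boldsymbol\varepsilon'(\mathbf R_J-\mathbf R_{\hat\jmath})\boldsymbol\varepsilon\le|\mathbf H\boldsymbol\varepsilon|^2,\qquad2\boldsymbol\varepsilon'(\mathbf R_J-\mathbf R_{\hat\jmath})\mathbf b\le4|\mathbf H\boldsymbol\varepsilon|^2+\tfrac12(B_J+B_{\hat\jmath}).$$

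Put $\Xi=\sum_{j\ge0}(|\mathbf H_j\boldsymbol\varepsilon|^2-2\sigma^2d_j)_+$, so that $|\mathbf H\boldsymbol\varepsilon|^2\le2\sigma^2(d_{\hat\jmath}+d_J)+\Xi$. Comparing the criterion (6) at $\hat\jmath$ and at $J$ gives

$$\tfrac12B_{\hat\jmath}+\sigma^2d_{\hat\jmath}\le\tfrac32B_J+21\sigma^2d_J+5\,\Xi.$$

The moment inequality of Whittle (1960, Theorem 2) for quadratic forms gives, conditionally on the design,

$$\mathbb E\,\big||\mathbf H_j\boldsymbol\varepsilon|^2-\sigma^2\mathrm{Tr}(\mathbf H_j)\big|^3\le C\,\mathbb E(\varepsilon_1^6)\,\mathrm{Tr}(\mathbf H_j)^{3/2}.$$

Since $\mathrm{Tr}(\mathbf H_j)\le d_j$ and $(x-a)_+\le|x|^3/a^2$ for $a>0$, we get $\mathbb E(\Xi)\le C\kappa\sigma^2\sum_{j\ge0}2^{-j/2}$. This is trivial if $\sigma=0$. As in (20), $\mathbb E(B_J)\le2n\beta_J$. Finally $B_{\hat\jmath\wedge J}\le B_{\hat\jmath}+B_J$. Thus

$$\mathbb E\big(B_{\hat\jmath\wedge J}+\sigma^2d_{\hat\jmath}\big)\le C\big(n\delta_J+\sigma^2(d_J+1)\big). \tag{23}$$

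It remains to pass from $B$ to $\beta$. If $\beta_{\hat\jmath\wedge J}\ge\delta_J$, then by (15) there is $l\in\{0,\dots,J\}$ with

$$\delta_l\le\beta_{\hat\jmath\wedge J}<\delta_{l-1}.$$

Let $j(l)$ be the largest $j\le J$ with $\beta_j\ge\delta_l$. This index is deterministic. It satisfies $\hat\jmath\wedge J\le j(l)$, and $j(l)<l$ by (15). Moreover,

$$\|b-\Pi_lb\|_P^2\le R2^{-sl}\le2^{-11}\beta_{j(l)}.$$

Lemma 2 (ii) therefore applies with $j=j(l)$ and $j'=l$. Outside an event of probability at most $p_l$,

$$B_{\hat\jmath\wedge J}\ge B_{j(l)}\ge2^{-11}N\delta_l\ge2^{-11-s}N\beta_{\hat\jmath\wedge J}.$$

Consequently,

$$\mathbb E(\beta_{\hat\jmath\wedge J})\le\delta_J+\frac{2^{11+s}}N\mathbb E(B_{\hat\jmath\wedge J})+\sum_{l=0}^J\delta_{l-1}p_l.$$

Together with (16) and (23), this proves Lemma 4, and hence Theorem 1. □

### 6.4 Proof of Proposition 2

We begin with conventions that are also used below. In the Laguerre and polynomial cases, functions on $\mathcal Y$ are extended to even functions on the line or the circle. A *multiplier of degree $d$* is a polynomial in $y$ of degree at most $d$. It is algebraic in the non compact cases and trigonometric otherwise, and it is required to be even in the Laguerre and polynomial cases. If $t\in S_m$ and $\psi$ is a multiplier of degree $d\ge m$, then $t\psi\in S_{4d}$.

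If $u(y)=p(y)e^{-y^2/2}$ with $\deg p\le d$ and $d\ge1$, then

$$|u(y)|\le e^{-y^2/4}\sup_{|z|\le\sqrt d}|u(z)|\qquad\text{for }|y|\ge4\sqrt d. \tag{24}$$

Indeed, write $|y|=v\sqrt d$. The extremal property of Chebyshev polynomials gives $|p(y)|\le(2v)^de^{d/2}\sup_{|z|\le\sqrt d}|u(z)|$, and $\log(2v)+1/2\le v^2/4$ for $v\ge4$.

We fix $a\ge7$ with $a^2\ge2\lambda+4$. The polynomial part of a product $t\psi$ as above has degree at most $3d$, so (24) applies to it for $|y|\ge a\sqrt d$.

We now define localized multipliers of degree $m$. In the compact cases, let

$$F(u)=\Big(\frac{\sin(mu/2)}{m\sin(u/2)}\Big)^2.$$

Then $0\le F\le1=F(0)$, and the integral of $F$ over the circle is $2\pi/m$. In the non compact cases, let $T=a\sqrt m$, choose an odd integer $k\in[m/4,m/2+1]$, and let $F$ be the polynomial defined by

$$F(2Tv)=\Big(\frac{\sin(k\arcsin v)}{kv}\Big)^2,\qquad|v|\le1.$$

It has degree $2(k-1)\le m$. On $[-2T,2T]$, it satisfies $0\le F\le1=F(0)$ and has integral at most $8T/k\le32a/\sqrt m$.

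Put $\psi_z(y)=F(y-z)$, or $\psi_z(y)=F(y-z)+F(y+z)$ in the two even cases. Let $\mathcal Y_0=\mathcal Y$ in the compact cases and $\mathcal Y_0=\mathcal Y\cap[-T,T]$ otherwise. For $y,z\in\mathcal Y_0$,

$$\psi_z(z)\ge1,\qquad0\le\psi_z(y)\le2,\qquad\int_{\mathcal Y_0}\psi_z^2(y)\,dz\le Cm^{-\gamma}.$$

We may assume $K(4m)<+\infty$. For $t\in S_m$ and $z\in\mathcal Y_0$, we have $t^2(z)\le K(4m)\|t\psi_z\|_P^2$. In the compact cases, integration in $z$ gives

$$\|t\|_\nu^2\le Cm^{-\gamma}K(4m)\|t\|_P^2. \tag{25}$$

In the non compact cases, we also apply (24) to $t$ and to $t\psi_z$ outside $\mathcal Y_0$. This gives

$$\|t\|_\nu^2\le CK(4m)\big(m^{-1/2}\|t\|_P^2+Te^{-T^2/2}\|t\|_\infty^2\big).$$

As $e^{-T^2/2}\|t\|_\infty^2\le e^{-a^2m/2+\lambda m}\|t\|_P^2\le e^{-2m}\|t\|_P^2$, inequality (25) holds again. It is the required bound on $D(m)$. □

### 6.5 Proof of Proposition 3

Fix an even smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Put $\chi_i(y)=\chi(|y-z_i|/h)$. In the two even cases, replace $\chi_i(y)$ by $1-(1-\chi_i(y))(1-\chi_i(-y))$. On $\mathcal Y$, the function $\chi_i$ equals $1$ on $I(z_i,h)$ and vanishes outside $I(z_i,2h)$.

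For signs $\omega_i=\pm1$, let $\chi_\omega=\sum_i\omega_i\chi_i$. Fix an integer $r\ge s/(2\gamma)$. The supports are disjoint, so $|\chi_\omega|\le1$ and $|\chi_\omega^{(r)}|\le Cm^{\gamma r}$. We claim that

$$e_\ell^2(t\chi_\omega)\le C\Big(\frac m{\ell\vee1}\Big)^s\|t\|_P^2\qquad\text{for all }\ell\ge0. \tag{26}$$

For $\ell<4(r+1)m$, this follows from $\|t\chi_\omega\|_P\le\|t\|_P$. Otherwise, let $d=\lfloor\ell/4\rfloor\ge(r+1)m$.

By Jackson's theorems (DeVore and Lorentz 1993, Chapter 7), the best uniform approximation of degree $d>r$ to a function $g$ has error at most $C_rd^{-r}\|g^{(r)}\|_\infty$ on the circle, and at most $C_r(T/d)^r\|g^{(r)}\|_\infty$ on $[-T,T]$. Take $T=a\sqrt d$, and symmetrize in the even cases. We obtain a multiplier $\psi$ of degree $d$ such that

$$|\chi_\omega-\psi|\le C(m/d)^{\gamma r}$$

on the circle or on $[-T,T]$. In the non compact cases, for $|y|>T$, (24) gives

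$$|t(y)|+|t(y)\psi(y)|\le Ce^{-a^2d/4}\|t\|_\infty\le Ce^{-d}\|t\|_P.$$

Hence $\|t\chi_\omega-t\psi\|_P\le C(m/d)^{\gamma r}\|t\|_P$ in all cases. As $t\psi\in S_\ell$, this proves (26).

By (26), all the functions $b_\omega=\alpha t\chi_\omega$ belong to $W_P^s(R)$ when $\alpha^2=cRm^{-s}/\|t\|_P^2$ with $c$ small enough. Draw the signs independently and uniformly. With probability at least $\eta$, no design point falls in $I(z_i,2h)$. Conditionally on this event, $\omega_i$ is independent of the data. For any estimator $T_n$, therefore,

$$\mathbb E\int_{I(z_i,h)}(T_n-b_\omega)^2\,dP\ge\eta\,\alpha^2\int_{I(z_i,h)}t^2\,dP.$$

Summing over $i$ shows that the Bayes risk is at least $\eta^2cRm^{-s}$. □

### 6.6 Proof of Theorem 2

*Upper bound.* Let $P'\in\mathcal V_n(P)$, and denote its quantities by $K'$ and $D'$. Since $P'\ge P/2$, we have $K'\le2K$.

Suppose that $M_n\ge4$, and put $m_1=\lfloor M_n/4\rfloor\ge M_n/8$. Then $K'(m_1)\le K'(4m_1)\le2n$. In the non compact cases, $2n\le e^{(8\lambda+1)m_1}$. Proposition 2 thus gives $D'(m_1)\le Cn$. By (3), there is $c_0\in(0,1/8]$ such that $D'(m)\le n$ for $1\le m\le c_0M_n$. This last statement is vacuously true if $M_n<4$.

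We apply Theorem 1 with $m=1\vee\lfloor c_0(m^*\wedge M_n)\rfloor$. As $m\le m^*$, we have $\sigma^2m/n\le Rm^{-s}$. As $m\ge c_0(m^*\wedge M_n)/2$, the risk is at most $C\rho_n(P)$.

*Lower bound when $m^*<M_n$.* Take $P'=P$. Since $K(m^*)\le n$, the space $S_{m^*}$ has an $\mathbb L^2(P)$-orthonormal basis $(\theta_j)_{j<m^*}$. The functions $\sigma n^{-1/2}\sum_j\pm\theta_j$ lie in $S_{m^*}$ and have squared norm $\sigma^2m^*/n\le R(m^*)^{-s}$. They therefore belong to $W_P^s(R)$.

Two of them that differ by one sign give sample distributions at Kullback divergence $2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) yields

$$\mathcal R_n(P)\ge c\,\sigma^2m^*/n\ge c'R(m^*)^{-s}. \tag{27}$$

This is the direct part of the bound, which is essentially that of Comte and Genon-Catalot (2020).

*Lower bound when $m^*\ge M_n$.* Let $m=M_n+1$, so that $K(m)>n$. There are $t\in S_m$ and $z\in\mathcal Y$ with $t(z)=\|t\|_\infty=1$ and $\|t\|_P^2<1/n$. Put $h=1/(4c_Bm^\gamma)$. By (10), $t\ge1/2$ on $I(z,2h)$, and so

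$$P(I(z,2h))\le4/n. \tag{28}$$

Let $Q$ be the uniform law on $I(z,h)$, and let $P'=(1-1/n)P+Q/n$. Then

$$P'(I(z,2h))\le\frac5n,\qquad\int_{I(z,h)}t^2\,dP'\ge\frac1{4n},\qquad\|t\|_{P'}^2\le\frac2n.$$

For $n\ge10$, we have $(1-5/n)^n\ge2^{-10}$. In the non compact cases, $\|t\|_\infty^2\le4n\|t\|_{P'}^2\le e^{(\lambda+1)m}\|t\|_{P'}^2$. Proposition 3, applied to $P'$ with the single point $z$, gives $\mathcal R_n(P')\ge cRM_n^{-s}$. □

The last argument works for any $m>M_n$ with $\log n\le\lambda m$. So, with no condition on $M_n$, some $P'\in\mathcal V_n(P)$ satisfies $\mathcal R_n(P')\ge cR(M_n\vee\log n)^{-s}$. This justifies the remark after Theorem 2.

### 6.7 Proof of Theorem 3

In view of Theorem 2 and (27), the risk bounds follow once we show that $\mathcal R_n(P)\ge cRM_n^{-s}$ and, under **(B1)**, that $M_n\ge c\log n$.

*Under* **(B2)**. Let $m=M_n+1$, take $z$ and $h$ as in (28), and let $\psi_z$ be the multiplier of Section 6.4. For an integer $r\ge1$, the function $t=\psi_z^r$ belongs to $S_{3rm}$. We have $\psi_z\ge1/2$ on $I(z,h)$, and

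$$\psi_z(y)\le2\min\{1,\pi^2(m|y-z|)^{-2}\}\qquad\text{on }\mathcal Y.$$

Choose $r$ with $2^{4r}\ge2c_2$. Splitting $\mathcal Y$ along the sets $I(z,2^ih)$ gives

$$\|t\|_P^2\le C\sum_{i\ge0}2^{-4ri}c_2^i\,P(I(z,h))\le C'\int_{I(z,h)}t^2\,dP.$$

The doubling property also ensures that $P(I(z,h))>0$. Proposition 3 gives $\mathcal R_n(P)\ge cRM_n^{-s}$.

*Under* **(B1)**: *a lower bound on $M_n$.* Let $t\in S_m$ be nonzero. By (24), $|t|$ attains its maximum in $[-6\sqrt m,6\sqrt m]$. By (10), $|t|\ge\|t\|_\infty/2$ on an interval of length $1/(2c_B\sqrt m)$ contained in $\mathcal Y\cap[-7\sqrt m,7\sqrt m]$. This interval has probability at least

$$c\,m^{-1/2}\min\{m^{-1/2},G(7\sqrt m)\}.$$

Since $G$ is integrable and nonincreasing, $yG(y)$ is bounded. Hence $K(m)\le C\sqrt m/G(7\sqrt m)$.

For $49m\le\mu_n$, we have $G(7\sqrt m)\ge\sqrt{\mu_n}/n$, and so $K(m)\le Cn\sqrt{m/\mu_n}$. Thus $M_n\ge c\mu_n$. The bound $G(y)\ge e^{-c_3y^2}$ gives $\mu_n\ge c\log n$ for large $n$.

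*Under* **(B1)**: *a lower bound on the risk.* Put $y_0=\sqrt{\mu_n+1}$, so that $G(y)\le y_0/n$ for $y\ge y_0$. Let $d$ be the smallest even integer with $d\ge C_2y_0^2$, where $C_2\ge1$ is chosen below. Put $m=d+1$ and

$$t(y)=(y/\sqrt d)^d\,e^{(d-y^2)/2}.$$

Then $t\in S_m$ and $\|t\|_\infty=t(\sqrt d)=1$. For $y\ge\sqrt d$, we have $(\log t)''\ge-2$, so $t\ge e^{-1}$ on $[\sqrt d,\sqrt d+1]$. Hence

$$\|t\|_P^2\ge c_1e^{-2-4c_3d},$$

which gives the growth condition of Proposition 3. For $|y|\le2y_0$, we have $t^2(y)\le(4e/C_2)^d$. If $C_2$ is large enough, the set $\{|y|>2y_0\}$ therefore carries at least half of $\|t\|_P^2$.

Cover each half-line of this set by consecutive intervals $I(z_i,h)$, with $h=1/(2y_0)\ge1/(2\sqrt m)$. By keeping every third interval and then truncating, we obtain a finite subfamily that carries at least $1/8$ of $\|t\|_P^2$ and whose doubled intervals are disjoint. These lie in $\{|y|\ge y_0\}$, so

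$$P(I(z_i,2h))\le4h\,c_2\,y_0/n=2c_2/n.$$

For large $n$, Proposition 3 gives $\mathcal R_n(P)\ge cR\mu_n^{-s}\ge c'RM_n^{-s}$.

Finally, this lower bound also holds for $\sigma=0$. In that case, Theorem 2 gives $\mathcal R_n(P)\le CRM_n^{-s}$. Comparing the two bounds yields $M_n\le C\mu_n$. □
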